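# STRONG PHASE TRANSITION OF JOINT-SPARSE RECOVERY VIA CONVEX OPTIMIZATION AT LARGE STABLE RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sparse recovery from multiple measurement vectors (MMVs), $\ell_{2,1}$-norm minimization is known to gain nothing in the worst case from the additional vectors, even for signals of full rank. The known bad signals, however, have nearly parallel rows. We ask how many measurements one matrix needs in order to recover *all* signals with $K$ nonzero rows out of $N$ whose normalized rows have stable rank at least $r$.

For a Gaussian matrix, when $r\to\infty$, $K/N\to\rho<1$ and $r/K\to\theta$, we prove a sharp phase transition at
$$M^*=K\max\Big\{\mu^*(\rho,\theta),\ 1+\frac{2\log(N/K)}{\log r}\Big\}.$$
The function $\mu^*$ is determined by the Wachter law. It equals $4(1-\rho)$ for $\theta=0$ and $\rho\le1/2$, and $2-\rho$ for $\theta=1$. We also prove that no matrix improves the order of $M^*$. When $r=K$ and $N\le K^{3/2}$, no matrix improves its constant.

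## 1. INTRODUCTION

Compressive sensing seeks a $K$-sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A\in\mathbb R^{M\times N}$. The standard convex decoder is
$$\text{(SL1)}\quad \min\|x\|_1\ \text{ s.t. }\ y=Ax .$$
For Gaussian $A$ one distinguishes the *weak* phase transition, which concerns one fixed signal, from the *strong* one, which concerns all signals at once [2, 3].

With MMVs, $L$ signals share a support and a sensing matrix, and the $\ell_1$-norm is replaced by the $\ell_{2,1}$-norm. Hu, Lin, Hsieh and Lu [1] compute the statistical dimension of its descent cone, and obtain a weak transition curve that improves with $L$ and agrees with their simulations. As $L\to\infty$, their curve tends to $M=K(2-K/N)$, which has no logarithmic factor. It cannot describe every signal, since a signal of rank one reduces the problem to (SL1). We ask how much of the improvement holds *simultaneously* for all signals whose rows point in many directions.

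### 1.1. Related Work

Existing results on the benefit of MMVs for this decoder treat fixed or random signals. Eldar and Rauhut [4] assume random coefficients. Obozinski *et al.* [5] show, for a fixed signal, that support recovery is governed by the spectral norm of the normalized rows, and we adopt their parameter. Recent Gaussian comparison theorems for matrix variables [6, 7] are asymptotic tools for a shared Gaussian matrix; [6] analyzes the multivariate group LASSO for fixed $L$ and a signal independent of $A$.

For uniform recovery the known results are negative. The $\ell_{2,1}$ decoder recovers all $K$ joint sparse matrices exactly when (SL1) recovers all $K$-sparse vectors [8], and this requires order $K\log(N/K)$ measurements [9]. Davies and Eldar [10] show that assuming full rank does not help this decoder, although it helps others. Their examples are small perturbations of rank-one matrices.

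The curves $4\rho(1-\rho)$ and $\rho(2-\rho)$ appear as the long-block limits of Stojnic's strong and weak bounds for block-sparse recovery [11]. There an unstructured Gaussian matrix acts on all $NL$ entries, so its null space is uniformly distributed. The null space of the MMVs problem is not. The trace of an inverse Gram matrix, which we use for lower bounds, is studied as noise amplification in [12].

### 1.2. Our Contributions

We determine the strong phase transition for Gaussian matrices as the stable rank $r$ tends to infinity, however slowly, with no restriction on the growth of $N/K$. We also determine, up to absolute constants and for every $r$, the least number of measurements over all matrices. In particular, $O(K)$ measurements suffice exactly when $r$ is at least a fixed power of $N/K$, up to a constant factor.

The main step reduces recovery to the spectra of a family of weighted matrices, and shows that constant weights are asymptotically the worst at every spectral quantile.

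## 2. PROBLEM DEFINITION

### 2.1. Notations

The columns of $A$ are $a_j$, and $A_S$ consists of the columns indexed by $S$. For any other matrix $E$, the $i$th row is $e^i$, and $E_S$ consists of the *rows* indexed by $S$. We write $\|E\|_{2,1}=\sum_i\|e^i\|_2$, and $\|E\|$ for the spectral norm. The matrix null space is $\mathrm{null}(A,L)=\{E\in\mathbb R^{N\times L}:AE=0\}$.

The orthogonal projection onto the row space of $A$ is $\Pi$, with principal submatrices $\Pi_{SS}$. The number of negative eigenvalues of a symmetric matrix $B$ is $n_-(B)$. A Gaussian matrix has independent standard normal entries, and "whp" means with probability tending to one. Positive constants $c,C$ may depend on fixed parameters but not on the dimensions.

### 2.2. Uniform Recovery from Multiple Measurement Vectors

Given $Y=AX_0$, consider
$$\text{(ML1)}\quad\min\|X\|_{2,1}\ \text{ s.t. }\ Y=AX .$$
The problem *succeeds* if $X_0$ is its unique solution.

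Suppose $X_0$ has $K$ nonzero rows. Its *direction matrix* $U\in\mathbb R^{K\times L}$ consists of these rows, each divided by its Euclidean norm. The stable rank of $U$ is $\|U\|_F^2/\|U\|^2=K/\|U\|^2$. It equals $1$ for parallel rows and $K$ for orthogonal rows.

**Definition 2.1. (Uniform matrix)**
Let $1\le r\le K<N$ be integers. The matrix $A$ is *$(K,r)$-uniform* if (ML1) succeeds for every $L$ and every $X_0\in\mathbb R^{N\times L}$ with $K$ nonzero rows and $\|U\|^2\le K/r$.

The support, the directions and the amplitudes may all depend on $A$.

## 3. PRELIMINARY–RANDOM MATRICES

We collect the published results that we need.

**Definition 3.1. (Wachter law [13])**
Let $0\le\rho<1$ and $1<\mu<1/\rho$, where $1/0=\infty$. Put $y_\pm=\big(\sqrt{\mu(1-\rho)}\pm\sqrt{1-\rho\mu}\big)^2$. The probability measure $\mathcal W_{\rho,\mu}$ has density
$$\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi y(1-\rho y)}\quad\text{on }[y_-,y_+],$$
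and any remaining mass is at $1/\rho$.

**Theorem 3.2. (Limiting spectra [13, 14])**
Let $A\in\mathbb R^{M\times N}$ be Gaussian, with $M\to\infty$. The following spectral distributions converge weakly in probability.

(a) If $|S|=K$, $K/N\to\rho$ and $M/K\to\mu\in(1,1/\rho)$, that of $\frac NK\Pi_{SS}$ converges to $\mathcal W_{\rho,\mu}$.

(b) Let $N/M\to\kappa\in(0,\infty)$. Let $D$ be real, diagonal and bounded, with spectral distribution converging to $H$. That of $ADA^\top/M$ converges to a compactly supported law $\sigma$. For $\operatorname{Im}z>0$, its transform $m=\int(s-z)^{-1}d\sigma(s)$ is the unique solution with $\operatorname{Im}m>0$ of
$$1+zm=\kappa\int\frac{sm}{1+sm}\,dH(s).$$

For $\rho=0$, part (a) is the Marchenko–Pastur theorem, because $\|AA^\top/N-I\|\to0$.

**Theorem 3.3. (Gaussian estimates)**
Let $G\in\mathbb R^{M\times n}$ be Gaussian and $s>0$.

(a) [15, Ch. 9] Each of the events $\|G\|>\sqrt M+\sqrt n+s$ and $\sigma_{\min}(G)<\sqrt M-\sqrt n-s$ has probability at most $e^{-s^2/2}$.

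(b) [16, Prop. A.3] If $2\le n\le M$ and $d=M-n+1$, then $\mathbb P(\sigma_{\min}(G)\le s)\le(es\sqrt M/d)^d$.

(c) [17] Let $\mathcal T$ be a compact set of unit vectors, and let $w=\mathbb E\max_{h\in\mathcal T}\langle g,h\rangle$ for a standard normal $g$. Then $\min_{h\in\mathcal T}\|Gh\|_2>\sqrt{M-1}-w-s$ with probability at least $1-e^{-s^2/2}$.

(d) [15, Ch. 11] If $n\ge2M$, then with probability at least $1-e^{-cM}$ every $y\in\mathbb R^M$ equals $Gh$ for some $h$ with $\|h\|_1\le C\|y\|_2/\sqrt{\log(en/M)}$.

**Theorem 3.4. (Spectral sparsification [18])**
Let $W=\sum_jw_jw_j^\top$ with $w_j\in\mathbb R^M$, and let $0<\xi<1$. There are $s_j\ge0$, at most $CM/\xi^2$ of them nonzero, such that $W\preceq\sum_js_jw_jw_j^\top\preceq(1+\xi)W$.

We use Gaussian isoperimetry in the following form.

**Lemma 3.5. (Low-rank repair)**
Let $G$ be Gaussian and $\mathbb P(G\in\mathcal G)\ge1/2$. With probability at least $1-e^{-k\eta^2/2}$, we can write $G=G_0+\Delta+R$ with $G_0\in\mathcal G$, $\|\Delta\|\le\eta$ and $\operatorname{rank}R\le k$.

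*Proof.* By isoperimetry, with that probability $\|G-G_0\|_F<\eta\sqrt k$ for some $G_0\in\mathcal G$. At most $k$ singular values of $G-G_0$ then exceed $\eta$. Collect them in $R$. $\square$

Finally, we recall the block decomposition of [19]. Order the rows of $E_{S^c}$ by decreasing norm and cut them into consecutive blocks $T_0,T_1,\dots$ of size $s$, the last possibly smaller. Each row norm in $T_i$ is at most the average row norm in $T_{i-1}$, so
$$\sum_{i\ge1}\|E_{T_i}\|_F\le s^{-1/2}\|E_{S^c}\|_{2,1}.\tag{1}$$

## 4. MAIN RESULTS

We begin with deterministic conditions. Parts (a) and (b) are standard.

**Theorem 4.1. (Optimality conditions)**
Let $X_0$ have support $S$ and direction matrix $U$.

(a) If $|\langle U,E_S\rangle|<\|E_{S^c}\|_{2,1}$ for all nonzero $E\in\mathrm{null}(A,L)$, then (ML1) succeeds.

(b) If (ML1) succeeds, there is $Z=A^\top V$ with $Z_S=U$ and all rows of norm at most one. If also $\Pi_{SS}$ is invertible, then $\operatorname{tr}(U^\top\Pi_{SS}^{-1}U)\le N$.

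(c) If $A$ is $(K,r)$-uniform, then $\|h_S\|_1\le\sqrt{r+1}\,\|h_{S^c}\|_1$ whenever $Ah=0$ and $|S|=K$.

*Proof.* Part (a) follows from $\|X_0+E\|_{2,1}\ge\|X_0\|_{2,1}+\langle U,E_S\rangle+\|E_{S^c}\|_{2,1}$.

In (b), $Z$ is a subgradient at $X_0$ orthogonal to $\mathrm{null}(A,L)$. A vector $z$ in the row space with $z_S=u$ has least possible squared norm $u^\top\Pi_{SS}^{-1}u$, and $\|Z\|_F^2\le N$.

For (c), let $r'$ be the odd number in $\{r,r+1\}$. If $r'\le K$, let $F_r\in\mathbb R^{K\times r'}$ have $i$th row
$$\frac1{\sqrt{r'}}\Big(1,\ \big(\sqrt2\cos\tfrac{2\pi il}K,\ \sqrt2\sin\tfrac{2\pi il}K\big)_{1\le l\le(r'-1)/2}\Big).$$
Otherwise $r=K$, and we take $F_r=I_K$ and $r'=K$. In both cases $F_r$ has unit rows, $\|F_r\|^2\le K/r$, and $F_rw=\mathbf 1/\sqrt{r'}$ for a unit vector $w$. Multiply the rows of $F_r$ by the signs of $h_S$ to obtain $U$, and take $Z$ from (b). The identity $h^\top Zw=0$ gives the claim. $\square$

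**Definition 4.2. (Threshold function)**
Let $y(t)$, $0<t<1$, be the increasing quantile function of $\mathcal W_{\rho,\mu}$. Put
$$\Lambda(\rho,\theta,\mu)=\frac1\theta\int_0^\theta\frac{dt}{y(t)}\quad(0<\theta\le1),\qquad\Lambda(\rho,0,\mu)=\frac1{y_-}.$$
Let $\mu^*(\rho,\theta)$ be the infimum of the $\mu\in(1,1/\rho)$ with $\Lambda<1$, or $1/\rho$ if there is none.

Adding rows to $A$ increases $\Pi$, so every quantile is nondecreasing in $\mu$. Moreover, $y_-$ is strictly increasing in $\mu$. Hence $\Lambda$ is strictly decreasing, with $\Lambda>1$ below $\mu^*$ and $\Lambda<1$ above it.

Solving $y_-=1$, and using $\int y^{-1}d\mathcal W_{\rho,\mu}=(1-\rho)/(\mu-1)$, gives
$$\mu^*(\rho,0)=\begin{cases}4(1-\rho),&\rho\le1/2,\\ 1/\rho,&\rho>1/2,\end{cases}\qquad\qquad\mu^*(\rho,1)=2-\rho .$$
Since $\Lambda$ is nonincreasing in $\theta$, we always have $1<2-\rho\le\mu^*\le4$.

**Theorem 4.3. (Strong phase transition in MMVs recovery)**
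Let $r\le K<N$ satisfy $r\to\infty$, $K/N\to\rho\in[0,1)$ and $r/K\to\theta\in[0,1]$. Put
$$b=\frac{\log(N/K)}{\log r},\qquad M^*=K\max\{\mu^*(\rho,\theta),\,1+2b\}.$$
Let $A\in\mathbb R^{M\times N}$ be Gaussian and fix $\varepsilon\in(0,1)$. Then
$$M\ge(1+\varepsilon)M^*\ \Rightarrow\ \mathbb P\big(A\text{ is }(K,r)\text{-uniform}\big)\to1,\tag{2}$$
$$M\le(1-\varepsilon)M^*\ \Rightarrow\ \mathbb P\big(A\text{ is }(K,r)\text{-uniform}\big)\to0.\tag{3}$$
In case (3), whp a failing signal exists with at most $4r$ columns.

Thus the same threshold holds for any prescribed $L\ge4r$. We note two consequences.

- At $M=N/2$, uniform recovery holds up to $K\approx0.146N$ when $1\ll r\ll K$, and up to $K\approx0.293N$ when $r=K$. Donoho's guarantee for unrestricted signals is $K\approx0.045N$ [2].
- When $1\ll r\ll K\ll N$, the threshold is $K\max\{4,1+2b\}$. It decreases with $r$ until $r=(N/K)^{2/3}$ and then stays at $4K$.

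**Theorem 4.4. (Bounds for arbitrary matrices)**
Let $2\le K<N$ and $1\le r\le K$. The least number $M_{\min}$ of rows of a $(K,r)$-uniform matrix satisfies
$$M_{\min}\ge K(2-K/N)-1,\tag{4}$$
$$cK\Big(1+\frac{\log(N/K)}{\log2r}\Big)\le M_{\min}\le CK\Big(1+\frac{\log(N/K)}{\log2r}\Big),\tag{5}$$
with absolute constants $c,C$.

In the setting of Theorem 4.3 with $r=K$ and $N\le K^{3/2}$, we have $M^*\sim K(2-K/N)$. The limiting curve of [1] is then a strong threshold, and by (4) it is the best possible over all matrices.

## 5. CALCULATING THE SUFFICIENT NUMBER OF MEASUREMENTS

This section proves (2). Adding rows preserves success, and the case $M\ge N$ is trivial. We may therefore decrease $\varepsilon$, take $M=\lceil(1+\varepsilon)M^*\rceil<N$, and pass to a subsequence on which one of the following holds.

- **Case I.** $b$ is bounded and $M/K\to\mu\in(\mu^*,1/\rho)$.
- **Case II.** $b\to\infty$, so $M/K\to\infty$.

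In both cases $K\log(eN/K)\le M\log r$ for large $r$. We first show that a few directions of $U$ can be discarded.

**Lemma 5.1. (Low-rank directions)**
There is $\gamma\in(0,1/4)$ such that the following hold whp, with $k=\lceil r^\gamma\rceil$.

(a) $\|A_J\|\le C\sqrt{M\log r}$ for all $|J|\le101K$.

(b) For all $|S|=K$, all $L$ and all $E\in\mathrm{null}(A,L)$,
$$\|E\|\le r^{1/2-2\gamma}K^{-1/2}\|E_{S^c}\|_{2,1}.$$
Consequently, if $\operatorname{rank}H\le k$ and $\|H\|^2\le K/r$, then
$$|\langle H,E\rangle|\le2r^{-\gamma}\|E_{S^c}\|_{2,1}.\tag{6}$$

*Proof.* There are at most $e^{101M\log r}$ sets $J$, so (a) follows from Theorem 3.3(a).

Put $s=\lceil\varepsilon K/2\rceil$ and $d=M-K-s+1$. Then
$$d\ge\varepsilon K/2+2(1+\varepsilon)bK,\qquad d\ge\varepsilon M/4.$$
Choose $\alpha<1/2$ with $2\alpha(1+\varepsilon)>1+\varepsilon/2$. By Theorem 3.3(b), a set $T$ of size $K+s$ has $\sigma_{\min}(A_T)\le r^{-\alpha}d/(e\sqrt M)$ with probability at most $r^{-\alpha d}$. There are at most $(er^b)^{K+s}$ such sets, and for large $K$,
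$$(er^b)^{K+s}r^{-\alpha d}\le e^{2K}r^{-\alpha\varepsilon K/2}\to0 .$$
So whp all of them satisfy $\sigma_{\min}(A_T)\ge cr^{-\alpha}\sqrt M$.

Let $Ah=0$. Apply (1) to $h$ and put $T=S\cup T_0$. Since $A_Th_T=-\sum_{i\ge1}A_{T_i}h_{T_i}$,
$$\|h\|_2\le\|h_T\|_2+\sum_{i\ge1}\|h_{T_i}\|_2\le Cr^\alpha\sqrt{\log r}\;K^{-1/2}\|h_{S^c}\|_1 .$$
Choose $\gamma>0$ with $\alpha<1/2-2\gamma$, and take $h=Ew$ for unit vectors $w$. This bounds $\|E\|$. Finally, $|\langle H,E\rangle|\le k\|H\|\|E\|$ gives (6). $\square$

The remaining directions are controlled by a weighted interpolation problem. Almost surely every $A_S$ with $|S|=K$ has rank $K$. For weights $\lambda_j\ge0$, $j\notin S$, define the positive semidefinite matrix $\Omega=\Omega_{S,\lambda}$ by
$$u^\top\Omega u=\min\Big\{\sum_{j\notin S}\lambda_j\langle a_j,v\rangle^2:\ A_S^\top v=u\Big\}.$$
A minimizer $v(u)$ can be chosen linear in $u$. Let $\omega_1\ge\dots\ge\omega_K$ be the eigenvalues of $\Omega$, and put $\omega_i=0$ for $i>K$.

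**Lemma 5.2. (Weighted interpolation)**

(a) Let $E\in\mathrm{null}(A,L)$, $\|E_{S^c}\|_{2,1}=1$ and $\lambda_j=K\|e^j\|_2$. Then $\langle H,E_S\rangle^2\le\operatorname{tr}(H^\top\Omega H)/K$ for every $H\in\mathbb R^{K\times L}$.

(b) Let $x>0$, and let $D$ be diagonal with entries $-x$ on $S$ and $\lambda_j$ elsewhere. Then $n_-(ADA^\top)=\#\{i\le K:\omega_i<x\}$.

*Proof.* Let the columns of $V$ be the minimizers for the columns of $H$. Then $\langle H,E_S\rangle=-\sum_{j\notin S}\langle V^\top a_j,e^j\rangle$, and the Cauchy–Schwarz inequality gives (a).

For (b), $A_S^\top$ maps a subspace on which $ADA^\top$ is negative definite injectively to one on which $\Omega-xI$ is negative definite. The map $u\mapsto v(u)$ does the converse. $\square$

Suppose there are $n\sim\nu K$ nonzero weights, bounded and asymptotically distributed as a random variable $\lambda$, and that $M/K\to\mu$. By Theorem 3.2(b), the limiting law $\sigma_\lambda$ of $ADA^\top/M$ is determined by
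$$\mu(1+zm)=\frac{-xm}{1-xm}+\nu\,\mathbb E\frac{\lambda m}{1+\lambda m}.\tag{7}$$
The next lemma is the central comparison.

**Lemma 5.3. (Constant weights are extremal)**
Let $x>0$ and $1<\mu<1+\nu$. Let $\lambda\ge\lambda_0>0$ be bounded, with mean $\bar\lambda$. Then $\sigma_\lambda$ has no atom at zero, and
$$\sigma_\lambda(-\infty,0)\ge\sigma_{\bar\lambda}(-\infty,0).$$

*Proof.* An atom at zero would give $|m(i\eta)|\to\infty$ as $\eta\downarrow0$. The right side of (7) would tend to $1+\nu$ and the left side to a number below $\mu$, which is impossible.

Put $\lambda_t=\bar\lambda+t(\lambda-\bar\lambda)$ for $0\le t\le1$. Let $m_t$ be the corresponding transform, and let $\Phi_t(z)=\int\log(s-z)\,d\sigma_{\lambda_t}(s)$. For large $\operatorname{Im}z$, the implicit function theorem shows that $m=m_t(z)$ is smooth in $(t,z)$, and
$$\mu\Phi_t(z)=\log(1-xm)+\nu\,\mathbb E\log(1+\lambda_tm)-\mu(\log m+zm+1).$$
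Indeed, the right side is stationary in $m$ by (7). Thus both sides have $z$-derivative $-\mu m$, and their difference vanishes at $i\infty$. Differentiating in $t$ and integrating gives
$$\mu\big(\Phi_1(z)-\Phi_0(z)\big)=\nu\int_0^1\mathbb E\frac{(\lambda-\bar\lambda)m_t}{1+\lambda_tm_t}\,dt.\tag{8}$$
Since $|\operatorname{Im}(1/m_t)|\ge\operatorname{Im}z$, we have $|m_t/(1+\lambda_tm_t)|\le1/\operatorname{Im}z$. So (8) extends analytically to all $\operatorname{Im}z>0$.

Fix $t\in(0,1]$ and $z=i\eta$ with $0<\eta\le\lambda_0(\mu-1)/(2\mu)$. Write $m=m_t(z)$ and $p(s)=|1+sm|^{-2}$. We claim that
$$\mathbb E\,p(\lambda_t)\le1.\tag{9}$$
If $|m|\ge2/\lambda_0$, then $p(\lambda_t)\le1$ pointwise. Otherwise multiply (7) by $m$, take imaginary parts, and use $\operatorname{Im}\frac{sm^2}{1+sm}=(1-p(s))\operatorname{Im}m$. This gives
$$1-p(-x)+\nu\big(1-\mathbb E\,p(\lambda_t)\big)=\mu\Big(1+\eta\frac{\operatorname{Re}(m^2)}{\operatorname{Im}m}\Big)\ge\mu(1-\eta|m|)\ge1,$$
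which proves (9).

The function $1/p$ is a strictly convex quadratic and $p(0)=1$. By (9), the set $\{s\ge0:p(s)\ge\mathbb E\,p(\lambda_t)\}$ is therefore an interval $[0,s_0]$. Hence
$$t\,\mathbb E\big[(\lambda-\bar\lambda)p(\lambda_t)\big]=\mathbb E\big[(\lambda_t-s_0)\big(p(\lambda_t)-\mathbb E\,p(\lambda_t)\big)\big]\le0.$$
The integrand in (8) has imaginary part $\operatorname{Im}m\cdot\mathbb E[(\lambda-\bar\lambda)p(\lambda_t)]$, so $\operatorname{Im}\Phi_1(i\eta)\le\operatorname{Im}\Phi_0(i\eta)$. The lemma follows because $\operatorname{Im}\Phi_t(i\eta)\to-\pi\sigma_{\lambda_t}(-\infty,0)$ as $\eta\downarrow0$. $\square$

We now derive estimates strong enough for a union bound.

**Lemma 5.4. (Eigenvalues for fixed weights)**
Let $M/K\to\mu$ and $n/K\to\nu$, with $1<\mu<1+\nu<\infty$. Put $\rho_0=1/(1+\nu)$. Let $\mathcal V$ be the image of $\mathcal W_{\rho_0,\mu}$ under $y\mapsto(1/y-\rho_0)/(1-\rho_0)$, and let $x_+$ be the top of its support.

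Fix $x,\zeta,\lambda_0>0$. Consider a deterministic $S$ and deterministic weights with $n$ nonzero entries, each at least $\lambda_0$, whose sum is at most $K$. For large $K$, uniformly in these choices:

(a) if $x>x_+$, then $\mathbb P(\omega_{k+1}\ge x)\le e^{-ckK}$ for all $k\ge1$;

(b) $\mathbb P\big(\#\{i:\omega_i\ge x\}>K(\mathcal V[x,\infty)+\zeta)\big)\le e^{-cK^2}$.

*Proof.* Discard the columns of zero weight. Then $A$ has $K+n$ columns and $D$ is invertible.

(a) Let $\mathcal T$ be the set of unit vectors with $h^\top D^{-1}h\le0$. For $h\in\mathcal T$ and $0<t<1$,
$$(1-t)\|h_S\|_2^2+\sum_{j\notin S}(1+tx/\lambda_j)h_j^2\le1 .$$
By the Cauchy–Schwarz and Jensen inequalities, the width $w$ of $\mathcal T$ satisfies
$$\frac{w^2}K\le\frac1{1-t}+\frac1K\sum_j\frac{\lambda_j}{\lambda_j+tx}\le\frac1{1-t}+\frac1{K/n+tx}.$$
For $\sqrt x>1/\nu$, take $t=(\sqrt x-1/\nu)/(\sqrt x+x)$. The last expression tends to
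$$f(x)=\frac{(1+\sqrt x)^2}{x+1/\nu},$$
which is strictly decreasing in this range.

Write $\rho_0=\sin^2\varphi$ and $\rho_0\mu=\sin^2\chi$, with $0<\varphi<\chi<\pi/2$. Then $1/\nu=\tan^2\varphi$, $\rho_0y_-=\sin^2(\chi-\varphi)$ and $\sqrt{x_+}=\tan\varphi\cot(\chi-\varphi)$. It follows that $\sqrt{x_+}>1/\nu$ and $f(x_+)=\mu$. Thus $f(x)<\mu$.

By Theorem 3.3(c), for some $\eta>0$ we have $\min_{\mathcal T}\|Ah\|_2>\eta\sqrt K$ with probability at least $1/2$. By Lemma 3.5, except with probability $e^{-\eta^2kK/2}$, the matrix $A$ differs by rank at most $k$ from a matrix $A'$ whose null space misses $\mathcal T$.

The form $D^{-1}$ is then positive definite on the null space of $A'$. The orthogonal complement of that null space with respect to this form is the range of $DA'^\top$, which must therefore carry all $K$ negative directions. Hence $n_-(A'DA'^\top)\ge K$. The forms $ADA^\top$ and $A'DA'^\top$ agree on a subspace of codimension at most $k$, so $n_-(ADA^\top)\ge K-k$. Apply Lemma 5.2(b).

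(b) We may assume $4/\zeta\ge\lambda_0$. Cap the weights at $4/\zeta$ and call the new diagonal matrix $D'$. This changes at most $\zeta K/4$ weights, so it changes $n_-$ by at most $\zeta K/4$.

We claim that for some $\eta>0$ and all large $K$, uniformly in the weights, $AD'A^\top/M$ has at least $K(\mathcal V[0,x)-\zeta/2)$ eigenvalues below $-\eta$ with probability at least $3/4$.

If not, take counterexamples with $K\to\infty$ and $\eta\to0$. Along a subsequence the capped weights converge in distribution to some $\lambda$ with mean $\bar\lambda\le1/\nu$. For constant weights $\bar\lambda$ we have $\Omega=\bar\lambda(\Pi_{SS}^{-1}-I)$. By Theorem 3.2(a), $\mathcal V$ is the limiting law of $\nu^{-1}(\Pi_{SS}^{-1}-I)$. Lemmas 5.2(b) and 5.3 now give
$$\mu\,\sigma_\lambda(-\infty,0)\ge\mu\,\sigma_{\bar\lambda}(-\infty,0)\ge\mathcal V[0,x).$$
Together with Theorem 3.2(b), this contradicts the choice of the counterexamples.

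Let $\mathcal G$ be the event in the claim, intersected with $\{\|A\|\le C\sqrt K\}$, so that it has probability at least $1/2$. On $\mathcal G$, perturbing $A$ by $\eta'\sqrt K$ in norm changes $AD'A^\top/M$ by less than $\eta$, for a small constant $\eta'$. Apply Lemma 3.5 with rank $\lfloor\zeta K/4\rfloor$. Except with probability $e^{-cK^2}$, we obtain $n_-(ADA^\top)\ge K(\mathcal V[0,x)-\zeta)$. Lemma 5.2(b) gives (b). $\square$

*Proof of (2) in Case I.* Here $\Lambda(\rho,\theta,\mu)<1$ and $\log(eN/K)=O(\log r)$.

*Step 1: a finite family of weights.* Fix a small $\xi>0$. If $\rho>0$, put $n=N-K$, so that $\rho_0=\rho$. If $\rho=0$, put $n=\lceil\nu K\rceil$ with $\nu$ a large constant depending on $\xi$ and $\mu$. Since $\Lambda$ is continuous at $\rho=0$, in both cases we can arrange that
$$\Gamma:=(1+3\xi)\,\frac{\Lambda(\rho_0,\theta,\mu)-\rho_0}{1-\rho_0}<1.$$

Consider any $S$ and any weights with sum $K$. The matrix $\Omega_{S,\lambda}$ is increasing in $\sum_j\lambda_ja_ja_j^\top$. If $\rho=0$, Theorem 3.4 replaces the weights by at most $n$ nonzero ones, while increasing this sum by a factor between $1$ and $1+\xi$. Since $\log N=O(\log K)$, whp $\|a_j\|_2^2=(1+o(1))M$ for all $j$. Taking traces shows that the new weights sum to at most $(1+2\xi)K$.

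In either case, choose $n$ indices outside $S$ containing the nonzero weights. Round the weights on these indices up to positive multiples of $\xi K/n$, and divide by $1+3\xi$. We obtain
$$\Omega_{S,\lambda}\preceq(1+3\xi)\,\Omega_{S,\lambda'},$$
where $\lambda'$ satisfies the hypotheses of Lemma 5.4. The pairs $(S,\lambda')$ belong to a deterministic family of size $e^{O(K\log r)}$.

*Step 2: the union bound.* Both $k=\lceil r^\gamma\rceil$ and $K$ are much larger than $\log r$. So, for any fixed $\zeta$ and any finite set of values of $x$, the eigenvalue bounds of Lemma 5.4 hold whp throughout the family.

If $\theta=0$, we use only $\omega_{k+1}\le x_++o(1)$. If $\theta>0$, we also use part (b) on a fine grid of values of $x$, and obtain
$$\frac1r\sum_{i=k+1}^{k+r}\omega_i\le\int_0^{\omega_{k+1}}\!\min\Big\{1,\frac{\#\{i:\omega_i\ge x\}}r\Big\}dx\le\int_0^{x_+}\!\min\Big\{1,\frac{\mathcal V[x,\infty)}\theta\Big\}dx+o(1).$$
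In both cases the bound is $(\Lambda(\rho_0,\theta,\mu)-\rho_0)/(1-\rho_0)+o(1)$. By Step 1, whp, for all $S$ and all weights with sum $K$,
$$\frac1r\sum_{i=k+1}^{k+r}\omega_i\le\Gamma+o(1).\tag{10}$$

*Step 3: recovery.* Let $\|U\|_F^2\le K$ and $\|U\|^2\le K/r$, and let $E\in\mathrm{null}(A,L)$ be nonzero. By Lemma 5.1(b), we may normalize $\|E_{S^c}\|_{2,1}=1$. Take $\lambda_j=K\|e^j\|_2$. Let $P$ project onto the top $k$ eigenvectors of $\Omega$, and put $H=(I-P)U$.

In the eigenbasis of $\Omega$, the diagonal entries of $UU^\top$ are at most $K/r$ and sum to at most $K$. Therefore
$$\operatorname{tr}(H^\top\Omega H)\le\frac Kr\sum_{i=k+1}^{k+r}\omega_i.$$
Apply (6) to $PU$, padded with zero rows, and apply Lemma 5.2(a) and (10) to $H$. We get
$$|\langle U,E_S\rangle|\le2r^{-\gamma}+\sqrt{\Gamma+o(1)}<1 .$$
Theorem 4.1(a) completes this case. $\square$

*Proof of (2) in Case II.* Let $|T|\le101K$. Since $M/K\to\infty$, all singular values of $A_T$ lie in $[0.9\sqrt M,1.1\sqrt M]$ with probability at least $1/2$. Apply Lemma 3.5 with $\eta=0.4\sqrt M$ and take a union bound over at most $e^{101M\log r}$ sets. Whp every such $A_T$ has at most $k$ singular values below $\sqrt M/2$ and at most $k$ above $2\sqrt M$.

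Take $U$ and $E$ as in Step 3, and use (1) with $s=100K$. Put $T=S\cup T_0$ and pad $U$ with zero rows on $T_0$. Let $P$ project onto the right singular vectors of $A_T$ with singular values below $\sqrt M/2$. Then $(I-P)U=A_T^\top V$, where $\|V\|_F^2\le4K/M$ and $\|V\|^2\le4K/(rM)$. By Lemma 5.1(a), for large $r$,
$$\|A_{T_i}^\top V\|_F^2\le4M\|V\|_F^2+CkM(\log r)\|V\|^2\le25K .$$
Since $AE=0$, inequalities (6) and (1) give
$$|\langle U,E_T\rangle|\le2r^{-\gamma}+\sum_{i\ge1}\|A_{T_i}^\top V\|_F\|E_{T_i}\|_F\le2r^{-\gamma}+\tfrac12<1.\qquad\square$$

## 6. VERIFICATIONS OF SHARPNESS

We verify sharpness by constructing failing signals, one for each term of $M^*$. By monotonicity we may decrease $\varepsilon$ until $(1-\varepsilon)\mu^*>1$, and take $M=\lfloor(1-\varepsilon)M^*\rfloor$. Along a subsequence, the same term always attains the maximum in $M^*$. The next two lemmas therefore prove (3).

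**Lemma 6.1. (Failure on a fixed support)**
If $M/K\to\mu\in(1,\mu^*)$, then whp (ML1) fails for a signal with $K$ nonzero rows, $\|U\|^2\le K/r$ and at most $4r$ columns.

*Proof.* Here $\Lambda=\Lambda(\rho,\theta,\mu)>1$. Fix $S$, and let $B$ be $\frac KN\Pi_{SS}^{-1}$ with its eigenvalues capped at $1/y_-$. By Theorem 4.1(b), it suffices to find an admissible $U$ with $\operatorname{tr}(U^\top BU)>K$. If $\theta=1$, then $U=I_K$ works by Theorem 3.2(a).

Let $\theta<1$. Let $Q\in\mathbb R^{K\times r}$ contain the top $r$ eigenvectors of $B$, and put $U_0=\sqrt{K/r}\,Q$. By Theorem 3.2(a), $\operatorname{tr}(U_0^\top BU_0)/K\to\Lambda$ in probability. It remains to give the rows unit norm.

The law of $B$ is invariant under orthogonal conjugation, so we may take $Q$ uniformly distributed. Each $\|u_0^i\|_2^2$ then has mean $1$ and variance at most $2/r$. Call row $i$ *good* if $|\|u_0^i\|_2^2-1|\le r^{-1/4}$. Whp the number of other rows, and their total squared norm, are $o(K)$.

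Fix $t\in(0,1)$ with $(1-t)\Lambda>1$. Put $r_1=\min\{K,2r-1\}$, and let $f^i$ be the rows of $F_{r_1}$ from the proof of Theorem 4.1. For a good row, set
$$u^i=\big(\sqrt{1-t}\,u_0^i,\ \sqrt{c_i}\,f^i,\ 0\big),\qquad c_i=1-(1-t)\|u_0^i\|_2^2\in[0,\,t+r^{-1/4}].$$
For the other rows, set $u^i=(0,0,v_i)$, where $v_i$ cycles through the standard basis of $\mathbb R^r$.

All rows now have unit norm, and there are at most $4r$ columns. Since $r/r_1\to\max\{\theta,1/2\}<1$, the good block has squared norm at most
$$(1-t)K/r+(t+r^{-1/4})K/r_1\le K/r$$
for large $r$. The other block has squared norm $\lceil o(K)/r\rceil\le K/r$. The two blocks use disjoint rows and columns, so $\|U\|^2\le K/r$.

Finally, $B$ is bounded and positive semidefinite, so the first $r$ columns alone give $\operatorname{tr}(U^\top BU)\ge((1-t)\Lambda-o(1))K>K$. $\square$

**Lemma 6.2. (Failure on an exceptional support)**
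Suppose $b$ is bounded away from zero and $K\le M\le(1-\varepsilon)K(1+2b)$. Then whp there are a set $S$ of size $K$ and a null vector of $A$ violating the inequality of Theorem 4.1(c).

The proof of Theorem 4.1(c) then supplies a failing signal with at most $r+1$ columns.

*Proof.* Put $q=\lfloor N/(2K)\rfloor$, $t=r^{-1/2-\varepsilon/4}$ and $\kappa=\varepsilon/4$. The assumptions give, for large $K$,
$$q\to\infty,\qquad M=o(K\log q),\qquad t^{-(M-K+1)}\le(N/K)^{(1-\varepsilon/2)K}.\tag{11}$$

Take $K$ disjoint blocks of $q$ columns. Choose one index uniformly from each block, give these indices independent values uniform on $[-2,-1]\cup[1,2]$, and normalize. This defines a random unit vector $h$ with $K$ nonzero entries and $\|h\|_1\ge\sqrt K/2$.

We apply the second moment method to $\mathcal Z(A)=\mathbb P_h(\|Ah\|_2\le t\sqrt M)$. Its mean is $p=\mathbb P(\|g\|_2\le t\sqrt M)\ge(ct)^M$, where $g\in\mathbb R^M$ is standard normal.

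Let $h'$ be an independent copy of $h$, and let $\tau=\langle h,h'\rangle$. Given $h,h'$ and $Ah$, the vector $Ah'$ is Gaussian with covariance $(1-\tau^2)I$. Its probability of lying in the ball is largest when its mean is zero, and is then at most $(1-\tau^2)^{-M/2}p$. Thus
$$\mathbb E\mathcal Z^2/p^2\le\mathbb ER,\qquad R=\min\{1/p,\ (1-\tau^2)^{-M/2}\}.$$
Let $j$ be the number of blocks in which $h$ and $h'$ use the same index. We split $\mathbb ER$ into three ranges.

*Range $j\le K/\sqrt q$.* Given the indices and the moduli, $\tau$ is a sum of $j$ independent random signs with coefficients at most $4/K$. For large $q$ we have $|\tau|\le1/2$, so $R\le e^{M\tau^2}$. By the subgaussian moment bound, the conditional mean of $R$ is at most $(1-32M/(K\sqrt q))^{-1/2}=1+o(1)$.

*Range $K/\sqrt q<j\le(1-\kappa)K$.* Here $\tau^2\le4j/K$ and $1-\tau^2\ge\kappa/4$, so $R\le e^{CjM/K}$. The value $j$ has probability at most $\binom Kjq^{-j}\le(e/\sqrt q)^j$. By (11), this range contributes $o(1)$.

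*Range $j>(1-\kappa)K$.* This range has probability at most $2^Kq^{-(1-\kappa)K}$. Condition on $h$ and on the indices of $h'$, and put $y=\sqrt{1-\tau^2}$. If $y\le s$, the unnormalized values of $h'$ lie in a fixed cylinder in $\mathbb R^K$ of radius $2s\sqrt K$ and length $4\sqrt K$. Hence $\mathbb P(y\le s)\le C^Ks^{K-1}$. The conditional mean of $R$ is therefore at most
$$C^M\,\mathbb E\max\{y,t\}^{-M}\le C^M\Big(1+MC^K\!\int_t^1s^{K-M-2}ds\Big)\le C_1^M\,t^{-(M-K+1)}.$$
By (11), this range contributes at most $C_2^Mq^{-\varepsilon K/4}=o(1)$.

It follows that $\mathbb P(\mathcal Z>0)\ge p^2/\mathbb E\mathcal Z^2\to1$. So whp some such $h$, with support $S$, has $\|Ah\|_2\le t\sqrt M$.

At least $N/2\ge2M$ columns lie outside the blocks. By Theorem 3.3(d) and (11), whp there is $\tilde h$ supported on them with $A(h+\tilde h)=0$ and
$$\|\tilde h\|_1\le Ct\sqrt{M/\log(eN/(2M))}\le Ct\sqrt K .$$
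Since $t\sqrt{r+1}\to0$, the null vector $h+\tilde h$ violates Theorem 4.1(c). $\square$

This completes the proof of Theorem 4.3.

*Proof of Theorem 4.4.* Let $A$ be $(K,r)$-uniform. Apply Theorem 4.1(b) with $U=I_K$. For every $|S|=K$, the matrix $\Pi_{SS}$ is invertible and $\operatorname{tr}\Pi_{SS}^{-1}\le N$.

For $|T|=K-1$, let $d_T(i)$ be the squared distance from column $i$ of $\Pi$ to the span of its columns in $T$. Then
$$(\Pi_{SS}^{-1})_{ii}=1/d_{S\setminus\{i\}}(i),\qquad\sum_{i\notin T}d_T(i)=\operatorname{rank}A-K+1\le M-K+1.$$
Summing over $S$ and using the Cauchy–Schwarz inequality,
$$N\binom NK\ge\sum_T\sum_{i\notin T}\frac1{d_T(i)}\ge\binom N{K-1}\frac{(N-K+1)^2}{M-K+1}.$$
Thus $M-K+1\ge K(N-K+1)/N$, which gives (4).

For the lower bound in (5) we use the packing argument of [9]. Give the range of $A$ the norm $|y|=\min\{\|x\|_1:Ax=y\}$. If $x$ is supported in a set $S$ of size $K$ and $Ah=0$, then Theorem 4.1(c) gives
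$$\|x\|_1\le\|(x+h)_S\|_1+\|h_S\|_1\le\sqrt{r+1}\,\|x+h\|_1 .$$
Hence $|Ax|\ge\|x\|_1/\sqrt{r+1}$.

Let $s=\lfloor K/2\rfloor$. There are at least $(N/4s)^{s/2}$ sets of size $s$ whose pairwise intersections have fewer than $s/2$ elements [15, Lemma 10.12]. Divide their indicator vectors by $s$. The images under $A$ lie in the unit ball of $|\cdot|$ and are more than $1/\sqrt{r+1}$ apart. Comparing volumes gives
$$(1+2\sqrt{r+1})^M\ge(N/4s)^{s/2}.$$
Together with (4), this proves the lower bound.

Suppose the upper bound in (5) fails, and take a sequence along which the ratio of $M_{\min}$ to the claimed order tends to infinity. Since $M_{\min}\le N$, we must have $K/N\to0$. If $r$ is bounded along a subsequence, we contradict the existence of matrices with $CK\log(eN/K)$ rows that recover all $K$ joint sparse signals [8, 15]. Otherwise $r\to\infty$, and $r/K$ converges along a subsequence. We then contradict (2), because $\mu^*\le4$. $\square$

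## 7. CONCLUSION

Although rank alone does not improve the worst case of $\ell_{2,1}$-norm minimization, the stable rank of the row directions does. As it tends to infinity, the Gaussian strong threshold is the larger of two terms. One comes from the spectrum on a typical support, and the other from rare, nearly dependent sets of columns.

We have not determined the exact constant for bounded $r$, and our sharpness result requires $L\ge4r$. It also remains open whether other matrices improve the Gaussian constant when $r/K$ stays below one.
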